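\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[theorem]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\delc}{\widehat{\partial}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ld}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar x}
\newcommand{\step}[1]{\medbreak\textit{#1}}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\large\sc The vector fields along which\\
subderivatives and subdifferentials are dual}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

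\medbreak\noindent
\textbf{Abstract.}
Lassonde's duality formula links the subderivatives and the subdifferentials of a
lower semicontinuous function along the vector fields $u+\alpha(\xb-x)$, $\alpha\ge0$.
We determine, in every Banach space, all the continuous vector fields along which
this formula holds. For a field that is locally Lipschitz or has no zero, the condition
is that its trajectories are straight and that, on each separable set, it aims at a
subspace of countable dimension.

\section{Introduction}

In the abstract of his note on the Clarke tangent cone to a closed subset $X$ of a
Banach space, Penot \cite{Pen85} announces:
{\small
\begin{quote}
As a consequence various tangential and subtangential conditions for continuous
vector fields on $X$ are shown to be equivalent.
\end{quote}
}
Equivalences of this kind also exist for functions. The decrease of a lower
semicontinuous function along a vector field can be tested with its Dini-Hadamard
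subderivative, as in Yorke \cite{Yor70}, or, in Euclidean and Hilbert spaces, with its
proximal subdifferential \cite{CLSW98,AHT12}.

Lassonde \cite[Theorem 3]{Las16} found an equivalence that also includes the
\textit{radial} subderivative $f^r$ and the support function $f^\del$ of an
\textit{arbitrary} subdifferential, in any Banach space. For every lower semicontinuous
$f$ and every $f'$ between the Dini-Hadamard and Clarke-Rockafellar subderivatives,
he proved that
\begin{equation}\label{las}
\limsup_{x\to_v\xb}f^r(x;V(x))=\limsup_{x\to_v\xb}f'(x;V(x))
=\limsup_{x\to_v\xb}f^\del(x;V(x)),
\end{equation}
where $x$ tends to $\xb$ from a direction $v$, provided that
$$V(x)=u+\alpha(\xb-x)\quad\text{with }\alpha\ge0.$$
The first equality for $v=0$ and $\alpha=0$ goes back to Borwein and Str\'ojwas
\cite{BS89}. Formula \eqref{las} is the main tool of \cite{Las17,Las18} for recovering
a function from its subdifferential. To our knowledge, it has not been extended
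to other fields.

In this paper we find all the continuous vector fields $V$ for which the formula is
true (Theorem \ref{main}). There are two main conditions. The trajectories of $V$ must be
straight. And, as $x$ runs over a separable set, the rays $x+\R_+V(x)$ must meet, possibly
at infinity, one and the same subspace of countable dimension. Two further conditions
concern the zeros of $V$; they hold automatically when $V$ is locally Lipschitz.
For Lassonde's fields, all the rays aim at the single point $\xb+u/\alpha$, which is at
infinity when $\alpha=0$. We also sharpen the conclusion: the three suprema agree on
every open set, and even on every set that is open for the graph topology of $f$.

It follows, for instance, that the restriction $\alpha\ge0$ can be removed from Lassonde's
theorem if and only if the space is finite dimensional. For the classical
subdifferentials we get more: the formula holds along a locally Lipschitz field
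if and only if its trajectories are straight (Theorem \ref{lip}).

\section{Subderivatives}

Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$. Open and closed balls are
written $B(x,\rho)$ and $\bar B(x,\rho)$, and $t^+:=\max\{t,0\}$.
By an \textit{lsc function} we mean a lower semicontinuous $f:X\to\xR$ whose domain
$\dom f:=\{f<+\infty\}$ is not empty. The indicator $\iota_K$ equals $0$ on $K$ and
$+\infty$ elsewhere.

We keep the notation of \cite{Las16}. For $a\in\dom f$ and $u\in X$, the lower radial,
upper radial, Dini-Hadamard and Clarke-Rockafellar subderivatives are
\begin{gather*}
f^r(a;u):=\liminf_{t\searrow0}\frac{f(a+tu)-f(a)}{t},\qquad
f^r_+(a;u):=\limsup_{t\searrow0}\frac{f(a+tu)-f(a)}{t},\\
f^d(a;u):=\liminf_{t\searrow0,\ w\to u}\frac{f(a+tw)-f(a)}{t},\\
f^\uparrow(a;u):=\sup_{\delta>0}\
\limsup_{\substack{t\searrow0\\ (x,f(x))\to(a,f(a))}}\
\inf_{w\in\bar B(u,\delta)}\frac{f(x+tw)-f(x)}{t}.
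\end{gather*}
Thus $f^d\le f^r\le f^r_+$ and $f^d\le f^\uparrow$. In upper limits as $x\to a$, the point
$x$ ranges over $\dom f$ and may be equal to $a$.

The \textit{$f$-topology} on $\dom f$ is that of the metric $\|x-y\|+|f(x)-f(y)|$.
By lower semicontinuity, the sets
$$N(a,\rho):=\{x\in\bar B(a,\rho): f(x)\le f(a)+\rho\},\qquad\rho>0,$$
are closed in $X$ and form a base of $f$-neighbourhoods of $a$.

The next lemma is a variant of Treiman's theorem \cite{Tre83} (see also \cite{Pen85}),
close in spirit to the mean value inequality of Clarke and Ledyaev \cite{CL94}.
We need a version that produces a convex Lipschitz test function, so we give a proof.

\begin{lemma}[Convex test functions]\label{test}
Let $f$ be lsc, $a\in\dom f$, $u\in X$ and $\ld\in\R$ with $\ld<f^\uparrow(a;u)$.
There is $\delta>0$ with the following property. For every $f$-neighbourhood $N$ of $a$,
there are $x\in N$ and a convex Lipschitz $\varphi:X\to\R$ such that $f+\varphi$ has a
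local minimum at $x$ and
$$\varphi^r(x;w)<-\ld\quad\text{for all }w\in\bar B(u,\delta).$$
\end{lemma}

\begin{proof}
Fix $\mu$ with $\ld<\mu<f^\uparrow(a;u)$. There is $\delta>0$ for which one can find $z$
arbitrarily $f$-close to $a$ and $T>0$ arbitrarily small with
\begin{equation}\label{gap}
f(y)>f(z)+\mu T\quad\text{whenever }\|y-z-Tu\|\le2\delta T.
\end{equation}
Take $\rho>0$ such that $N(a,\rho)\subset N$ and $f$ is bounded below on
$B:=\bar B(a,\rho)$. Choose $z$ and $T$ as in \eqref{gap} with $z\in N(a,\rho/2)$ and
$T(\|u\|+2\delta+|\mu|)<\rho/2$. Choose $\ell,\eta>0$ with
$$\ell\delta T>f(z)-\inf\nolimits_Bf+|\mu|T,\qquad
\mu':=\mu-\eta(\|u\|+\delta+1)>\ld,$$
and consider the convex Lipschitz function
$$\psi(y,s):=\ell\,(\|y-z-su\|-\delta s)^+-\mu s .$$
Ekeland's principle \cite{Eke74}, applied to $f+\psi$ on $B\times[0,T]$ from the point
$(z,0)$, gives $(x,t)\in B\times[0,T]$ such that $f(x)+\psi(x,t)\le f(z)$ and
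\begin{equation}\label{eke}
f(x)+\psi(x,t)\le f(y)+\psi(y,s)+\eta\|y-x\|+\eta|s-t|
\end{equation}
for all $(y,s)\in B\times[0,T]$. The first inequality yields $f(x)\le f(z)+\mu t$ and, by
the choice of $\ell$, $\|x-z-tu\|\le2\delta T$. Hence $x\in N(a,\rho)$ and
$\|x-a\|<\rho$. Moreover $t<T$, by \eqref{gap}.

The function
$$\varphi(y):=\min_{s\in[0,T]}\{\psi(y,s)+\eta\|y-x\|+\eta|s-t|\}$$
is convex and Lipschitz on $X$. By \eqref{eke}, $\varphi(x)=\psi(x,t)$ and $x$ minimizes
$f+\varphi$ on $B$. Let $\|w-u\|\le\delta$ and $0<h\le T-t$. The triangle inequality gives
$\psi(x+hw,t+h)\le\psi(x,t)-\mu h$. So $\varphi(x+hw)\le\varphi(x)-\mu'h$, and
$\varphi^r(x;w)\le-\mu'<-\ld$.
\end{proof}

\section{Subdifferentials}

For $a\in\dom f$, the Moreau-Rockafellar and Clarke subdifferentials are
\begin{align*}
\del_{MR}f(a)&:=\{x^*\in X^*: f(y)\ge f(a)+\la x^*,y-a\ra\text{ for all }y\in X\},\\
\del_Cf(a)&:=\{x^*\in X^*:\la x^*,u\ra\le f^\uparrow(a;u)\text{ for all }u\in X\}.
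\end{align*}
They are empty outside $\dom f$, and they coincide when $f$ is convex. We do not
distinguish between a set-valued map and its graph. Given $f$, we say that $(a,a^*)$ is a
\textit{controlled limit} of a net $(x_\nu,x_\nu^*)$ in $X\times X^*$ if
$$x_\nu\to a,\quad f(x_\nu)\to f(a),\quad x_\nu^*\to a^*\text{ weak}^*,\quad
\limsup\nolimits_\nu\la x_\nu^*,x_\nu-a\ra\le0.$$

Our notion of \textit{subdifferential} is exactly that of \cite{Las16}, which comes from
Jules and Lassonde \cite{JL13}. It is an operator $f\mapsto\del f\subset X\times X^*$
with $\del_{MR}f\subset\del f\subset\del_Cf$ that obeys the Separation Principle below,
where $\delc f$ is the set of controlled limits of nets in $\del f$.

\medbreak
(SP) \textit{If $f$ and $\varphi$ are lsc, $\varphi$ is convex and Lipschitz near
$a\in\dom f$, and $a$ is a local minimizer of $f+\varphi$, then there is
$a^*\in\delc f(a)$ with $-a^*\in\del\varphi(a)$.}
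\medbreak

We put $f^\del(a;u):=\sup\{\la x^*,u\ra:x^*\in\del f(a)\}$, with $\sup\emptyset=-\infty$.
Clearly $f^\del\le f^\uparrow$.

We say that $\del$ is \textit{of bounded type} if in (SP) the pair $(a,a^*)$ can be obtained
from a net with $(x_\nu^*)$ bounded in norm. In finite dimensions every subdifferential is
of bounded type. So is $\del_C$, which satisfies (SP) with $a^*\in\del_Cf(a)$
\cite[Section 2.9]{Cla83}. The same exact rule holds for the Michel-Penot and Ioffe
subdifferentials, and for the limiting ones in the appropriate spaces (see \cite{JL14}).
The Fr\'echet subdifferential in Asplund spaces and the proximal subdifferential in
Hilbert spaces are of bounded type too. Indeed, the fuzzy sum rule (see \cite{Pen13})
provides subgradients of $f$ that are close in norm to the opposites of subgradients of the
Lipschitz function $\varphi$.

\medbreak
\textit{From now on, $\Omega\subset X$ is a nonempty open set and $V:\Omega\to X$ is
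continuous.} For $U\subset\Omega$ and a function $g$ on $\dom f\times X$, we write
$$[g]_U:=\sup\{g(x;V(x)):x\in U\cap\dom f\}.$$
Let $n\in\N$. A set $E\subset\Omega$ is called \textit{$n$-tame} if there are a linear
subspace $F$ with $\dim F\le n$ and a function $\alpha:E\to[0,n]$ such that
\begin{equation}\label{tame}
V(x)+\alpha(x)x\in F\quad\text{for all }x\in E.
\end{equation}
It is \textit{tame} if it is $n$-tame for some $n$. If $\dim X<\infty$, every subset of
$\Omega$ is tame.

The first equality below is the analogue for functions of the result of Penot quoted in
the introduction.

\begin{proposition}[Duality without the radial subderivative]\label{link}
Let $\del$ be a subdifferential, $f$ be lsc and $U\subset\Omega$ be $f$-open. Then
$$[f^d]_U=[f^\uparrow]_U\ge[f^\del]_U.$$
The three terms are equal if $U$ is tame, or if $\del$ is of bounded type.
\end{proposition}

\begin{proof}
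We know that $f^d\le f^\uparrow$ and $f^\del\le f^\uparrow$. Let $a\in U$ and
$\ld<f^\uparrow(a;V(a))$. Apply Lemma \ref{test} with $u=V(a)$ and
$N=\{x\in U:\|V(x)-V(a)\|<\delta\}$. We get $x\in U$ and a convex Lipschitz $\varphi$ such
that $f+\varphi$ has a local minimum at $x$ and $-\varphi^r(x;V(x))>\ld$. The local minimum
gives $f^d(x;V(x))\ge-\varphi^r(x;V(x))>\ld$. This proves $[f^d]_U=[f^\uparrow]_U$.

By (SP) there is $x^*\in\delc f(x)$ with $-x^*\in\del_{MR}\varphi(x)$, whence
$\la x^*,V(x)\ra>\ld$. Let $(x,x^*)$ be the controlled limit of a net $(x_\nu,x_\nu^*)$ in
$\del f$. We may assume $x_\nu\in U$. It remains to check that
\begin{equation}\label{lim}
\liminf\nolimits_\nu\la x_\nu^*,V(x_\nu)\ra\ge\la x^*,V(x)\ra .
\end{equation}
This is clear if $(x_\nu^*)$ is bounded. Suppose that $U$ is tame, with $F$ and $\alpha$ as
in \eqref{tame}. The vectors $p_\nu:=V(x_\nu)+\alpha(x_\nu)(x_\nu-x)$ tend to $V(x)$ inside
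the finite dimensional space $F+\R x$. So $\la x_\nu^*,p_\nu\ra\to\la x^*,V(x)\ra$. Since
$$\la x_\nu^*,V(x_\nu)\ra=\la x_\nu^*,p_\nu\ra-\alpha(x_\nu)\la x_\nu^*,x_\nu-x\ra$$
and $0\le\alpha\le n$, the inequality $\limsup_\nu\la x_\nu^*,x_\nu-x\ra\le0$ gives
\eqref{lim}.
\end{proof}

\section{Tame sets}

We say that $V$ \textit{aims at} a linear subspace $Y$ on a set $S\subset\Omega$ if, for each
$x\in S$, there is $\alpha\ge0$ with $V(x)+\alpha x\in Y$. For $\alpha>0$ this means that
the point $x+V(x)/\alpha$ lies in $Y$, and for $\alpha=0$ that $V(x)$ is parallel to $Y$.
A subspace has \textit{countable dimension} if it is the linear span, without closure, of a
finite or countable set. In this section we relate these notions to tameness, and we show
how a lack of tameness defeats the formula.

\begin{lemma}[Finite character of tameness]\label{finite}
If every finite subset of $E\subset\Omega$ is $n$-tame, then $E$ is $n$-tame.
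\end{lemma}

\begin{proof}
For finite $S\subset E$, let $C_S$ be the set of $\alpha\in[0,n]^E$ such that the family
$(V(x)+\alpha(x)x)_{x\in S}$ has rank at most $n$. These sets are nonempty and closed in the
compact space $[0,n]^E$, and $C_{S\cup S'}\subset C_S\cap C_{S'}$. So they have a common
element $\alpha$, for which the whole family $(V(x)+\alpha(x)x)_{x\in E}$ has rank at
most $n$.
\end{proof}

Call a set $E\subset\Omega$ \textit{wild at} $z$ if $E\cap B(z,\eps)$ is tame for no
$\eps>0$.

\begin{lemma}[Thin wild compact sets]\label{cantor}
Suppose that some nonempty $E\subset\Omega$ is wild at each of its points. Then there are a
nonempty compact set $K\subset\Omega$ and a set $G\subset K$ such that $G$ is wild at each
point of $K$, and $\del_C\iota_K(x)=X^*$ for all $x\in G$.
\end{lemma}

\begin{proof}
Take $a_0\in E$ and $r_0>0$ with $\bar B(a_0,2r_0)\subset\Omega$, and let $A_0:=\{a_0\}$.
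Suppose that a finite set $A_k\subset E$ and $r_k>0$ are given. For each $a\in A_k$,
Lemma \ref{finite} provides a finite set $S_{k,a}\subset E\cap B(a,r_k)$ that is not
$k$-tame. Let $A_{k+1}$ be the union of $A_k$ and of these sets. Choose
$0<r_{k+1}\le r_k/2$ so that distinct points of $A_{k+1}$ are at least $(k+1)^2r_{k+1}$
apart.

Let $G:=\bigcup_kA_k$ and let $K$ be its closure. Every point of $K$ is within $2r_k$ of
$A_k$, so $K$ is compact and lies in $\Omega$. For $z\in K$, the ball $B(z,3r_k)$ contains
some $S_{k,a}$. Hence $G$ is wild at $z$.

Let $x\in G$, $w\ne0$ and $t_k:=kr_k$, so that $t_k\to0$. For large $k$ we have $x\in A_k$,
and every $y\in x+t_k\bar B(w,\|w\|/2)$ satisfies $2r_k<\|y-x\|<(k^2-2)r_k$. Such a point
$y$ is at distance more than $2r_k$ from $A_k$, so $y\notin K$. Thus
$\iota_K^\uparrow(x;w)=+\infty$. As $\iota_K^\uparrow(x;0)=0$, we get
$\del_C\iota_K(x)=X^*$.
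\end{proof}

\begin{proposition}[Link between aiming and tameness]\label{aim}
The following are equivalent:

{\rm(a)} on each separable subset of $\Omega$, $V$ aims at a subspace of countable dimension;

{\rm(b)} on each compact subset of $\Omega$, $V$ aims at a subspace of countable dimension;

{\rm(c)} for each nonempty $E\subset\Omega$, there are $a\in E$ and $\eps>0$ such that
$E\cap B(a,\eps)$ is tame.
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b) is trivial.

(b)$\Rightarrow$(c). If (c) fails, take $K$ and $G$ from Lemma \ref{cantor}. By (b) there is
an increasing sequence of subspaces $F_n$, with $\dim F_n\le n$, such that the sets
$$K_n:=\{x\in K: V(x)+\alpha x\in F_n\text{ for some }\alpha\in[0,n]\}$$
cover $K$. They are closed and tame. By Baire's theorem, one of them has an interior point
relative to $K$. Then $G$ is not wild at this point, a contradiction.

(c)$\Rightarrow$(a). Let $S\subset\Omega$ be separable. Let $W$ be the union of those
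relatively open subsets of $S$ that are countable unions of tame sets. By Lindel\"of's
theorem, $W$ is itself a countable union of tame sets. If $S\setminus W$ were nonempty,
(c) would give $a\in S\setminus W$ and $\eps>0$ with $(S\setminus W)\cap B(a,\eps)$ tame.
Then $S\cap B(a,\eps)$ would be a countable union of tame sets, so that $a\in W$, which is
absurd. Hence $S=W$, and $V$ aims on $S$ at the sum of countably many finite dimensional
subspaces.
\end{proof}

The next lemma shows that \eqref{lim} breaks down on wild sets. It uses unbounded
weak$^*$ convergent nets, which are also responsible for the non-closed subdifferential
graphs of \cite{BFG03}.

\begin{lemma}[Controlled nets on a wild set]\label{net}
Let $G\subset\Omega$ be wild at $z\in\Omega$ and let $z^*\in X^*$. There is a net
$(x_\nu,x_\nu^*)$ in $G\times X^*$ such that $x_\nu\to z$, $x_\nu^*\to z^*$ weak$^*$,
$\limsup_\nu\la x_\nu^*,x_\nu-z\ra\le0$ and
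$$\la x_\nu^*,V(x_\nu)\ra=\min\{-1,\la z^*,V(x_\nu)\ra\}.$$
\end{lemma}

\begin{proof}
The indices are the pairs $\nu=(F,n)$, where $F$ is a finite dimensional subspace containing
$z$ and $n\ge1$ is an integer, with the product order. Since $G\cap B(z,1/n)$ is not tame,
it contains a point $x_\nu$ such that $V(x_\nu)$ is outside the closed convex set
$$C:=F-[0,n]x_\nu=F-[0,n](x_\nu-z).$$
Choose $w_\nu^*\in X^*$ with $\la w_\nu^*,V(x_\nu)\ra<\inf_Cw_\nu^*$. Then $w_\nu^*$ vanishes
on $F$. As $0\in C$, we may rescale it so that $\la w_\nu^*,V(x_\nu)\ra=-1$. As
$-n(x_\nu-z)\in C$, we then have $\la w_\nu^*,x_\nu-z\ra<1/n$. Put
$$c_\nu:=(1+\la z^*,V(x_\nu)\ra)^+,\qquad x_\nu^*:=z^*+c_\nu w_\nu^*.$$
The value of $\la x_\nu^*,V(x_\nu)\ra$ is the required one, and $x_\nu^*=z^*$ on $F$. Finally
$\la x_\nu^*,x_\nu-z\ra\le(\|z^*\|+c_\nu)/n$, and the net $(c_\nu)$ converges.
\end{proof}

\begin{lemma}[Thinning the Clarke subdifferential]\label{cut}
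Let $\dim X=\infty$. Let $f\ge0$ be lsc with compact domain $D\subset\Omega$, and let
$f(a)=0$. Suppose that every element of $\del_Cf$ is the controlled limit of a net in
$$\Gamma_f:=\{(x,x^*)\in\del_Cf:\la x^*,V(x)\ra\le-1\}.$$
Then there are a subdifferential $\del$, an lsc function $g$ finite at $a$ and an open set
$O$ with $a\in O\subset\Omega$, such that $g^r(a;V(a))\ge0$ and $[g^\del]_O\le-1$.
\end{lemma}

\begin{proof}
Take $R$ with $D\subset B(0,R)$. Let $g:=f$ on $B(0,R)$ and $g(x):=-\|x\|^2$ for
$\|x\|\ge R$. Then $g$ is lsc. It has no affine minorant, so $\del_{MR}g=\emptyset$. Define
$$\del g:=\Gamma_f\cup\{(x,x^*)\in\del_Cg:\|x\|\ge R\},\qquad
\del h:=\del_Ch\quad\text{for }h\ne g.$$
For every $h$ we have $\del_{MR}h\subset\del h\subset\del_Ch\subset\delc h$. Since $D$ has
empty interior, $g$ is not Lipschitz near any point of $D$. Hence
$\del\varphi(x)=\del_C\varphi(x)$ whenever $\varphi$ is Lipschitz near $x$. So (SP) for
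$\del$ follows from the exact rule for $\del_C$. The two inequalities hold with
$O:=\Omega\cap B(0,R)$.
\end{proof}

\section{Duality formula along a vector field}

A \textit{trajectory} of duration $T\ge0$ is a continuous curve $\gamma:[0,T]\to\Omega$ with
$\gamma(t)=\gamma(0)+\int_0^tV(\gamma(s))\,ds$ for all $t$. We assume neither existence nor
uniqueness of trajectories. Let $Z:=\{x\in\Omega:V(x)=0\}$. For $a\in E\subset\Omega$ and
$\eps>0$, let $P(E,a,\eps)$ be the set of initial points of the trajectories of duration at
most $\eps$ that end in $E\cap B(a,\eps)$. We consider four conditions on $V$.

\begin{itemize}
\item[(C1)] Every trajectory that avoids $Z$ is contained in a line.
\item[(C2)] On each separable subset of $\Omega$, $V$ aims at a subspace of countable
dimension.
\item[(C3)] If $a\in Z$ and $\gamma_k$ are trajectories of durations $T_k\le1$ with
$\gamma_k(0)\to a$, then $\gamma_k(T_k)\to a$.
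\item[(C4)] For each nonempty $E\subset Z$, there are $a\in E$ and $\eps>0$ such that
$P(E,a,\eps)$ is tame.
\end{itemize}

The last two are void if $V$ has no zero. They also hold if $V$ is locally Lipschitz.
In that case (C3) follows from Gronwall's lemma, and backward uniqueness shows that
$P(E,a,\eps)$ lies in the $0$-tame set $Z$ whenever $E\subset Z$.

Under (C3), every trajectory that starts in $Z$ is constant. Under (C1), a trajectory that
starts at $x$ and avoids $Z$ satisfies
\begin{equation}\label{ray}
\gamma(t)=x+\sigma(t)V(x),\qquad V(\gamma(t))=\sigma'(t)V(x),
\end{equation}
where $\sigma$ is of class $C^1$, $\sigma(0)=0$, $\sigma'(0)=1$ and $\sigma'>0$.

Given $f$ and $\ld\in\R$, a \textit{$\ld$-trajectory} is a trajectory with
$\gamma(0)\in\dom f$ and $f(\gamma(t))\le f(\gamma(0))+\ld t$ for all $t$. We shall use a
form of the viability theorem of Nagumo \cite{Nag42}, Brezis \cite{Bre70} and Martin
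\cite{Mar73}. Its proof is given in the Appendix.

\begin{lemma}[Viability]\label{viab}
Let $f$ be lsc, $U\subset\Omega$ be $f$-open and $[f^d]_U\le\ld$, with $\ld\in\R$. Suppose
that $U$ is tame or that $V$ is locally Lipschitz. Then a $\ld$-trajectory of positive
duration starts from each point of $U$.
\end{lemma}

In the main theorem, $f'$ stands for any function on $\dom f\times X$ such that
$$f^d\le f'\le\max\{f^\uparrow,f^r_+\}.$$

\begin{theorem}[Duality formula along a vector field]\label{main}
Let $X$ be a Banach space, $\Omega\subset X$ be open and $V:\Omega\to X$ be continuous.
The following are equivalent.

\smallbreak
{\rm(i)} $V$ satisfies {\rm(C1)--(C4)}.

\smallbreak
{\rm(ii)} For every subdifferential $\del$, every lsc $f$, every $f'$ and every $f$-open set
$U\subset\Omega$,
\begin{equation}\label{dual}
\sup_{x\in U}f^r(x;V(x))=\sup_{x\in U}f'(x;V(x))=\sup_{x\in U}f^\del(x;V(x)).
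\end{equation}

{\rm(iii)} For every subdifferential $\del$, every lsc $f$ and every
$\xb\in\Omega\cap\dom f$,
$$\limsup_{x\to\xb}f^r(x;V(x))=\limsup_{x\to\xb}f^\del(x;V(x)).$$
\end{theorem}

The implication (ii)$\Rightarrow$(iii) is obtained by taking $U=B(\xb,\eps)\cap\dom f$.

\begin{proof}[Proof of {\rm(i)$\Rightarrow$(ii)}]
By Proposition \ref{link},
$$[f^\del]_U\le[f^\uparrow]_U=[f^d]_U\le[f^r]_U\le[f^r_+]_U.$$
So we take a real number $\ld\ge[f^\del]_U$ and prove that $[f^r_+]_U\le\ld$.
The difficulty is that $U$ need not be locally tame. We shall see that, if there were points
from which no $\ld$-trajectory starts, one of them would have a tame $f$-neighbourhood.

\step{First step.}
We show that for every nonempty $E\subset\Omega$ there are $a\in E$ and $\eps>0$ such that
$P(E,a,\eps)$ is tame.

For $E\subset Z$ this is (C4). Otherwise, apply Proposition \ref{aim} to $E\setminus Z$ and
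shrink the resulting ball. We get $a\in E\setminus Z$ and $\rho,m>0$ such that
$B(a,\rho)\subset\Omega$, $m\le\|V\|\le2m$ on $B(a,\rho)$, and $E\cap B(a,\rho)$ is
$n$-tame, with a subspace $F$. Let $\eps>0$ satisfy $\eps(1+2m)<\rho$.

Let $x\in P(E,a,\eps)$. A trajectory of duration at most $\eps$ from $x$ to a point
$y\in E\cap B(a,\eps)$ lies in $B(a,\rho)$, as one sees by following it backwards.
By \eqref{ray}, $y=x+\sigma V(x)$ and $V(y)=\kappa V(x)$ with $\sigma\ge0$ and
$\kappa\ge1/2$. For some $\alpha\in[0,n]$ we have
$$(\kappa+\alpha\sigma)V(x)+\alpha x=V(y)+\alpha y\in F.$$
Dividing by $\kappa+\alpha\sigma\ge1/2$, we see that $P(E,a,\eps)$ is $2n$-tame.

\step{Second step.}
Let $E$ be the set of points of $U$ from which no $\ld$-trajectory of positive duration
starts. Suppose that $E\ne\emptyset$, and take $a\in E$ and $\eps$ from the first step.
Choose $0<\rho<\eps$ and $M$ such that $\bar B(a,\rho)\subset\Omega$, $N(a,\rho)\subset U$
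and $\|V\|\le M$ on $\bar B(a,\rho)$. If $a\notin Z$, we also require $\|V\|$ to be bounded
away from $0$ on this ball. Choose $0<\tau\le\min\{1,\eps\}$ with $\tau(M+|\ld|)<\rho/2$.
Then every $\ld$-trajectory of duration at most $\tau$ that starts in $N(a,\rho/2)$ stays
in $N(a,\rho)$.

We claim that $a$ has an $f$-open neighbourhood $U'\subset N(a,\rho/2)$ from which no
$\ld$-trajectory of duration $\tau$ starts. If not, there are $\ld$-trajectories
$\gamma_k:[0,\tau]\to N(a,\rho)$ whose initial points satisfy $x_k\to a$ and
$f(x_k)\to f(a)$. If $a\in Z$, then $\gamma_k\to a$ uniformly, by (C3) applied to
restrictions of the $\gamma_k$. If $a\notin Z$, then $\gamma_k=x_k+\sigma_kV(x_k)$ by
\eqref{ray}, and the derivatives $\sigma_k'$ are uniformly bounded. So a subsequence of
$(\gamma_k)$ converges uniformly, by Ascoli's theorem. In both cases the limit $\gamma$ is a
trajectory of duration $\tau$ starting at $a$, and $f(\gamma(t))\le f(a)+\ld t$ by lower
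semicontinuity. This contradicts $a\in E$.

\step{Third step.}
We show that $U'$ is tame, and deduce that $E$ is in fact empty.

Let $x\in U'$. Order the $\ld$-trajectories of duration at most $\tau$ starting at $x$ by
extension. The union of a chain is an $M$-Lipschitz curve in the closed set $N(a,\rho)$.
It extends continuously to the closure of its interval, and the extension is a
$\ld$-trajectory since $f$ is lsc. By Zorn's lemma there is a maximal element. Its duration
is less than $\tau$, by the second step. Its end point lies in $N(a,\rho)\subset U$, and
belongs to $E$, since otherwise we could extend it by concatenation. Hence
$x\in P(E,a,\eps)$.

So $U'$ is tame. Proposition \ref{link} gives $[f^d]_{U'}=[f^\del]_{U'}\le\ld$, and
Lemma \ref{viab} gives a $\ld$-trajectory of positive duration starting at $a$. This
contradicts $a\in E$. Therefore $E=\emptyset$.

\step{Fourth step.}
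Let $x\in U$ and let $\gamma$ be a $\ld$-trajectory of positive duration starting at $x$.
If $x\in Z$, then $\gamma$ is constant, so $\ld\ge0=f^r_+(x;V(x))$. If $x\notin Z$, then
\eqref{ray} gives, for small $t>0$,
$$\frac{f(x+\sigma(t)V(x))-f(x)}{\sigma(t)}\le\ld\,\frac{t}{\sigma(t)}.$$
Here $\sigma$ is continuous and increasing, and $\sigma(t)/t\to1$. Hence
$f^r_+(x;V(x))\le\ld$.
\end{proof}

\begin{proof}[Proof of {\rm(iii)$\Rightarrow$(i)}]
By (iii) and Proposition \ref{link}, for every subdifferential $\del$, every lsc $f$, every
open $O\subset\Omega$ and every $a\in O\cap\dom f$,
\begin{equation}\label{nec}
f^r(a;V(a))\le[f^\del]_O\le[f^d]_O.
\end{equation}
We contradict \eqref{nec} whenever one of the four conditions fails.

\step{First step: {\rm(C1)} holds.}
Let $\gamma$ be a trajectory that avoids $Z$ and is not contained in a line. Its unit tangent
vector is continuous and not locally constant. So there is a parameter $t_0$ no neighbourhood
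of which is mapped into a line. Choose $p\in X^*$ with $\la p,\gamma'(t_0)\ra>0$. Restricting
$\gamma$ to a neighbourhood of $t_0$, we may assume that $\la p,\gamma'\ra>0$ on its whole
interval $[0,T]$. In particular $\gamma$ is injective.

Some point $\gamma(t_1)$ is off the line through $\gamma(0)$ and $\gamma(T)$. So there is
$q\in X^*$ with $\la q,\gamma(0)\ra=\la q,\gamma(T)\ra<\la q,\gamma(t_1)\ra$. For small
$\eta>0$, the function $\Phi(x):=\la q,x\ra+\eta\la p,x\ra^2$ attains its maximum over
$J:=\gamma([0,T])$ at a point $a=\gamma(s)$ with $0<s<T$. Then $\la\Phi'(a),V(a)\ra=0$, so
$$\Phi(a+tV(a))=\Phi(a)+\eta t^2\la p,V(a)\ra^2>\Phi(a)\quad\text{for }t>0.$$
Thus $a+tV(a)\notin J$ for $t>0$, and $f:=\iota_J$ satisfies $f^r(a;V(a))=+\infty$. But
$f^d(x;V(x))=0$ for all $x\in J\setminus\{\gamma(T)\}$. This contradicts \eqref{nec} with
$O=\Omega\setminus\{\gamma(T)\}$.

\step{Second step: {\rm(C3)} holds.}
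Otherwise there are $a\in Z$, a ball $O=B(a,\rho)\subset\Omega$ and trajectories $\gamma_k$
of durations $T_k\le1$, with $\gamma_k(0)\to a$ and $\gamma_k(T_k)\notin O$. Let $S$ be the
closure in $X\times[-1,0]$ of the set of all pairs $(\gamma_k(t),-t)$, and put
$$f(x):=\min\{r:(x,r)\in S\},\qquad\min\emptyset=+\infty.$$
Then $f$ is lsc and $a\in\dom f$.

Let $x\in O\cap\dom f$ and $\eps>0$. Take a ball $B(x,\delta)\subset O$ on which
$\|V-V(x)\|\le\eps$, and $0<h\le\eps$ with $h(\|V(x)\|+\eps)<\delta/2$. There are $k$ and $t$
with $\|\gamma_k(t)-x\|\le\eps h$ and $-t\le f(x)+\eps h$. After time $t$, the curve
$\gamma_k$ must leave $B(x,\delta)$, and it needs a time greater than $h$ to do so. Hence
$t+h\le T_k$, and $\gamma_k(t+h)=x+hw$ with $\|w-V(x)\|\le2\eps$. Also
$$f(x+hw)\le-t-h\le f(x)-(1-\eps)h.$$
This proves $[f^d]_O\le-1$. Since $f^r(a;V(a))=f^r(a;0)=0$, it contradicts \eqref{nec}.

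\step{Third step: {\rm(C2)} holds.}
Otherwise $\dim X=\infty$, and by Proposition \ref{aim} we can take $K$ and $G$ as in
Lemma \ref{cantor}. Let $f:=\iota_K$. For $(z,z^*)\in K\times X^*$, the net of
Lemma \ref{net} lies in $\Gamma_f$, because $\del_Cf(x)=X^*$ on $G$, and it has $(z,z^*)$ as
a controlled limit. Lemma \ref{cut} then contradicts \eqref{nec}.

\step{Fourth step: {\rm(C4)} holds.}
Otherwise $\dim X=\infty$, and there is a nonempty $E\subset Z$ for which no set
$P(E,a,\eps)$, $a\in E$, is tame. We build a compact set of zeros with short trajectories
attached to it, and we take for $f$ the time needed to reach this set.

Take $a_0\in E$ and $r_0>0$ such that $\bar B(a_0,4r_0)\subset\Omega$ and $\|V\|\le1$ on this
ball. Let $r_k:=2^{-k}r_0$ and $A_0:=\{a_0\}$. Suppose that a finite set $A_k\subset E$ is
given. For each $a\in A_k$, choose by Lemma \ref{finite} a finite set
$S_{k,a}\subset P(E,a,r_k)$ that is not $k$-tame. Removing points of $Z$ does not affect
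this property, so we assume $S_{k,a}\cap Z=\emptyset$. Each $x\in S_{k,a}$ is joined to a
point $e_x\in E\cap B(a,r_k)$ by a trajectory of duration at most $r_k$. Let $A_{k+1}$
consist of $A_k$ and of all these points $e_x$.

We already know that (C1) and (C3) hold. By (C3), $e_x$ is the first zero met by the
trajectory from $x$. By \eqref{ray}, this trajectory runs monotonically through the segment
$[x,e_x]$, and on $[x,e_x[$ the field is a positive multiple of $e_x-x$. We call $[x,e_x]$ a
segment of rank $k$. All the sets $A_k$ lie in $B(a_0,2r_0)$, so the bound $\|V\|\le1$ shows
that a segment of rank $k$ has length at most $r_k$.

Let $K$ be the closure of $\bigcup_kA_k$. Each of its points is within $2r_k$ of $A_k$, so
$K$ is a compact subset of $Z$. Let $D$ be the union of $K$ and of all the segments. Every
neighbourhood of $K$ contains all but finitely many segments, so $D$ is a compact subset of
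$\Omega$. Let $G\subset D\setminus K$ be the union of the sets $S_{k,a}$. For $z\in K$, the
ball $\bar B(z,4r_k)$ contains some $S_{k,a}$. Hence $G$ is wild at each point of $K$.

For $y\in[x,e_x[$, let $f(y)$ be the time that the trajectory takes from $y$ to $e_x$. It is
the integral of $1/\|V\|$ over $[y,e_x]$ with respect to length. Since $e_x$ is the first
point of $Z$ on the ray $y+\R_+V(y)$, this number depends only on $y$, and the segments
containing $y$ are nested. Put $f:=0$ on $K$ and $f:=+\infty$ outside $D$. The function $f$
is continuous on each segment, and $0\le f\le r_k$ on the segments of rank $k$. It follows
that $f$ is continuous on $D$, hence lsc on $X$.

Let $y\in D\setminus K$. Some neighbourhood of $y$ misses $K$ and meets only finitely many
segments. So $D$ coincides near $y$ with a single segment, and along it
$$f(y+sV(y))=f(y)-s+o(s),$$
where all small $s\ge0$ are allowed. This has two consequences. First,
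$[f^d]_{D\setminus K}\le-1$, so $[f^\uparrow]_{D\setminus K}\le-1$ by
Proposition \ref{link}. Thus every $(y,y^*)\in\del_Cf$ with $y\notin K$ belongs to
$\Gamma_f$. Second, if $\la y^*,V(y)\ra=-1$, then
$f(y')\ge f(y)+\la y^*,y'-y\ra+o(\|y'-y\|)$ as $y'\to y$ in $X$. So
$\la y^*,\cdot\,\ra\le f^d(y;\cdot)\le f^\uparrow(y;\cdot)$, and $(y,y^*)\in\Gamma_f$.

Now let $(z,z^*)\in K\times X^*$, and take the net of Lemma \ref{net}. Since
$V(x_\nu)\to V(z)=0$, eventually $\la x_\nu^*,V(x_\nu)\ra=-1$, so that
$(x_\nu,x_\nu^*)\in\Gamma_f$. Also $f(x_\nu)\to f(z)$. Hence Lemma \ref{cut} applies, and
contradicts \eqref{nec}.
\end{proof}

\begin{remark}\label{rem}
(a) Since \eqref{dual} holds on each $f$-open set, it gives the equality of the upper limits
along any decreasing family of open regions, however thin, with or without the constraint
$f(x)\to f(\xb)$. The convergence $x\to_v\xb$ in \eqref{las} corresponds to the open sets
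$\{\xb+tw:0<t<\eps,\ w\in B(v,\eps)\}$. The field $V(x)=u+\alpha(\xb-x)$ is Lipschitz, has
straight trajectories, and satisfies $V(x)+\alpha x=u+\alpha\xb$. So Theorem \ref{main}
contains \cite[Theorem 3]{Las16}.

\smallbreak
(b) The four conditions are independent. The field $V(\xi_1,\xi_2)=(-\xi_2,\xi_1)$ on $\R^2$
violates only (C1), and $V(x)=|x|^{2/3}$ on $\R$ violates only (C3). If $\dim X=\infty$, the
field $V(x)=x$ violates only (C2), and $V(x)=-x/\sqrt{\|x\|}$, $V(0)=0$, violates only (C4).
In the last example $P(\{0\},0,\eps)=\bar B(0,\eps^2/4)$, and \eqref{tame} forces
$\alpha(x)=1/\sqrt{\|x\|}$ for $x\notin F$, which is unbounded.

\smallbreak
(c) A field satisfying (C1)--(C4) need not be locally tame. In $\ell_2$, with basis $(e_n)$,
take disjoint balls $B(c_n,\rho_n)$ shrinking to $0$ and let
$V(x):=\sum_n(\rho_n-\|x-c_n\|)^+e_n$. This field is Lipschitz, has straight trajectories and
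takes its values in the span of the $e_n$. But if \eqref{tame} holds on $B(c_n,\rho_n)$, a
point $x\notin F+\R e_n$ of this ball shows that $e_n\in F$. So no neighbourhood of $0$ is
tame.
\end{remark}

\section{Particular classes of fields}

The conditions of Theorem \ref{main} become simpler for locally Lipschitz fields, in finite
dimensions, and for affine fields. For a locally Lipschitz field, (C1) can be read on $V$
directly. It is equivalent to:
\begin{equation}\label{straight}
\text{for each }x\in\Omega,\quad V(x+tV(x))\in\R V(x)\ \text{ for all small }t>0.
\end{equation}
Indeed, (C1) implies \eqref{straight} by local existence and \eqref{ray}. Conversely, under
\eqref{straight} the unique trajectory from any $x\notin Z$ follows the ray $x+\R_+V(x)$ for
a while. So the unit tangent vector of a trajectory avoiding $Z$ is continuous and locally
constant to the right, hence constant.

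\begin{theorem}[Locally Lipschitz fields]\label{lip}
Let $V:\Omega\to X$ be locally Lipschitz.

\smallbreak
{\rm(a)} Formula \eqref{dual} holds for all $\del$, $f$, $f'$ and $U$ if and only if $V$
satisfies \eqref{straight} and {\rm(C2)}.

\smallbreak
{\rm(b)} Let $\del$ be a given subdifferential of bounded type. Formula \eqref{dual} holds
for all $f$, $f'$ and $U$ if and only if $V$ satisfies \eqref{straight}.
\end{theorem}

\begin{proof}
Since (C3) and (C4) hold, (a) is a case of Theorem \ref{main}. In (b), the necessity comes
from the first step of the proof of (iii)$\Rightarrow$(i), which works for any fixed $\del$.
For the sufficiency, let $[f^\del]_U\le\ld$. Then $[f^d]_U\le\ld$ by
Proposition \ref{link}. By Lemma \ref{viab}, a $\ld$-trajectory of positive duration starts
from each point of $U$. The fourth step of the proof of (i)$\Rightarrow$(ii), which uses only
(C1) and (C3), gives $[f^r_+]_U\le\ld$.
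\end{proof}

\begin{remark}
(a) Let $X$ be a Hilbert space and $P_C$ the projection onto a nonempty closed convex set
$C$. The field $V(x)=P_Cx-x$ is Lipschitz, and $V(x+tV(x))=(1-t)V(x)$ for $t\in[0,1]$. So
\eqref{dual} holds for every subdifferential of bounded type, and for every subdifferential
if $C$ is finite dimensional. In these cases, $\la x^*,P_Cx-x\ra\le0$ for all
$(x,x^*)\in\del f$ if and only if $f^r(x;P_Cx-x)\le0$ for all $x\in\dom f$. When $C$ is a
point, this is the equivalence between two Minty variational inequalities found in
\cite{Las13}.

\smallbreak
(b) The necessity of (C2) and (C4) rests on the subdifferentials built for the purpose in
Lemma \ref{cut}. For a single subdifferential of bounded type and a merely continuous field,
(C1) and (C3) are necessary and (C1)--(C4) are sufficient. We do not know the exact condition
in this setting when $\dim X=\infty$.
\end{remark}

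\begin{proposition}[Finite dimensional spaces]
Let $\dim X<\infty$, $V:\Omega\to X$ be continuous and $\del$ be a given subdifferential.
Formula \eqref{dual} holds for all $f$, $f'$ and $U$ if and only if every trajectory $\gamma$
is contained in $\gamma(0)+\R_+V(\gamma(0))$.
\end{proposition}

\begin{proof}
Here (C2) and (C4) always hold, and the necessity of (C1) and (C3) was proved for any fixed
$\del$. So the formula is equivalent to (C1) and (C3) together. Under these conditions a
trajectory follows its initial ray until it meets $Z$, and is constant afterwards.
Conversely, the stated property implies (C1), and forces trajectories starting in $Z$ to be
constant. Suppose that (C3) fails at $a\in Z$. Stop the trajectories concerned when they
first reach the boundary of a small ball $\bar B(a,\rho)\subset\Omega$. Ascoli's theorem then
gives a trajectory from $a$ to this boundary, a contradiction.
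\end{proof}

\begin{proposition}[Affine fields]
Let $V(x)=u+L(\xb-x)$ on $\Omega=X$, where $L$ is a bounded linear operator. Formula
\eqref{dual} holds for all $\del$, $f$, $f'$ and $U$ if and only if

\smallbreak
{\rm(a)} $L^2=cL$ and $Lu=cu$ for some $c\in\R$, and

{\rm(b)} $L-\alpha I$ has finite rank for some $\alpha\ge0$.

\smallbreak\noindent
For a given subdifferential of bounded type, it holds if and only if {\rm(a)} does.
\end{proposition}

\begin{proof}
By Theorem \ref{lip}, it suffices to show that \eqref{straight} is equivalent to (a), and
(C2) to (b).

Since $V(x+tV(x))=V(x)-tLV(x)$, condition \eqref{straight} says that each nonzero vector of
the affine space $u+L(X)$ is an eigenvector of $L$. The eigenvalue is then common to all of
them, because the midpoint of two eigenvectors with different eigenvalues is nonzero and is
not an eigenvector. So \eqref{straight} means that $L-cI$ vanishes on $u+L(X)$ for some $c$,
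which is (a).

If (b) holds, then $X$ is tame, since $V(x)+\alpha x=u+L\xb-(L-\alpha I)x$. Conversely,
assume (C2). We may suppose $\dim X=\infty$. By Proposition \ref{aim} some open ball $B$ is
tame, with data $F$ and $\alpha(\cdot)$, and we may assume $u+L\xb\in F$. If $Q:X\to X/F$ is
the quotient map, then $QLy=\alpha(y)Qy$ for $y\in B$. Fix $x\in B\setminus F$. For
$y\in B\setminus(F+\R x)$ the vectors $Qx$ and $Qy$ are independent, and the last identity at
$x$, $y$ and $(x+y)/2$ gives $\alpha(y)=\alpha(x)$. So the linear map $Q(L-\alpha(x)I)$
vanishes on a nonempty open set, hence everywhere. This is (b).
\end{proof}

\begin{remark}
Take $L=\alpha I$ with $\alpha<0$. Then (a) holds, while (b) holds only if $\dim X<\infty$.
So \eqref{las} is true for every real $\alpha$ when $\del$ is of bounded type, in particular
in finite dimensions. In every infinite dimensional space and for every $\alpha<0$, assertion
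(iii) of Theorem \ref{main} fails at some point $a$. Since $V(x)=V(a)+\alpha(a-x)$, this is a
counterexample to \eqref{las} with $v=0$.
\end{remark}

\section{Appendix: proof of Lemma \ref{viab}}

We use the classical polygonal scheme, as in Martin \cite{Mar73}. The only additional
observation is that tameness supplies the compactness. Let $a\in U$. Choose $\rho>0$ and $M$
such that $\bar B(a,\rho)\subset\Omega$, $N(a,\rho)\subset U$ and $\|V\|\le M-1$ on
$\bar B(a,\rho)$. In the locally Lipschitz case, we also require $V$ to be $c$-Lipschitz on
this ball. Define $T$ by $2T(M+|\ld|+1)=\rho$, and let $0<\eps\le\min\{1,T\}$.

\step{First step: approximate trajectories.}
An \textit{$\eps$-move} from $x\in U$ is a pair $(h,w)$ with
$$0<h\le\eps,\qquad\|w-V(x)\|\le\eps,\qquad f(x+hw)\le f(x)+(\ld+\eps)h.$$
Such moves exist for every $\eps$, because $f^d(x;V(x))\le\ld$. Start from $t_0=0$, $x_0=a$.
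As long as $t_k<T$, choose an $\eps$-move $(h_k,w_k)$ from $x_k$ with $h_k$ greater than half
the supremum of the possible values, and put $t_{k+1}:=t_k+h_k$, $x_{k+1}:=x_k+h_kw_k$.
We have $t_{k+1}\le2T$, $\|x_{k+1}-a\|\le Mt_{k+1}$ and
$f(x_{k+1})\le f(a)+(\ld+\eps)t_{k+1}$. So $x_{k+1}\in N(a,\rho)\subset U$.

Suppose that the process never stops. Then $t_k\to t_\infty\le T$ and $h_k\to0$. Moreover
$x_k$ tends to some $y\in N(a,\rho)$, and $f(y)\le f(x_k)+(\ld+\eps)(t_\infty-t_k)$ for all
$k$. Let $(h,w)$ be an $(\eps/2)$-move from $y$. Then $(h,w+(y-x_k)/h)$ is an $\eps$-move
from $x_k$ for large $k$. So $h_k>h/2$ for large $k$, a contradiction.

Hence we may define on $[0,T]$ the $M$-Lipschitz polygonal curve $\gamma_\eps$ with
$\gamma_\eps(t_k)=x_k$, and the step function $\xi_\eps(t):=x_k$, where $k$ is the largest
index with $t_k\le t$. For all $t\in[0,T]$,
\begin{gather}
\|\xi_\eps(t)-\gamma_\eps(t)\|\le M\eps,\qquad
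\Big\|\gamma_\eps(t)-a-\int_0^tV(\xi_\eps(s))\,ds\Big\|\le\eps T,\label{app1}\\
f(\xi_\eps(t))\le f(a)+\ld t+\eps(T+|\ld|).\label{app2}
\end{gather}

\step{Second step: passage to the limit.}
Suppose that $U$ is $n$-tame, and enlarge the subspace $F$ of \eqref{tame} so that $a\in F$.
The distance $d_F$ to $F$ is a continuous seminorm, and $d_F(V(x))\le n\,d_F(x)$ on $U$.
By \eqref{app1},
$$d_F(\gamma_\eps(t))\le\eps T(1+nM)+n\int_0^td_F(\gamma_\eps(s))\,ds.$$
By Gronwall's lemma, $d_F(\gamma_\eps(t))\to0$ as $\eps\to0$. So, for $\eps_j\to0$, each
sequence $(\gamma_{\eps_j}(t))_j$ is bounded and approaches a finite dimensional space. It is
therefore relatively compact, and by Ascoli's theorem a subsequence of $(\gamma_{\eps_j})$
converges uniformly.

In the Lipschitz case, \eqref{app1} gives
$$\|\gamma_\eps(t)-\gamma_{\eps'}(t)\|\le(\eps+\eps')T(1+cM)
+c\int_0^t\|\gamma_\eps(s)-\gamma_{\eps'}(s)\|\,ds,$$
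so $\gamma_\eps$ converges uniformly as $\eps\to0$, again by Gronwall's lemma.

In both cases, the limit $\gamma$ is a trajectory of duration $T$ starting at $a$, by
\eqref{app1} and dominated convergence. By \eqref{app2} and lower semicontinuity,
$f(\gamma(t))\le f(a)+\ld t$ on $[0,T]$. \qed

\end{document}
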